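# A Short Proof of the Lipschitz Lower Bound for Adversarial Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training often overfits. The main theorem of Liu, Huang, Salzmann, Zhang and Süsstrunk explains this through a lower bound on the Lipschitz constant of any model with small adversarial training loss. We give a short proof of that theorem. Earlier arguments split the labels into signal and noise, or pass through Rademacher complexity. We instead compare the loss of a model with the loss of the constant equal to its mean. Isoperimetry controls the difference, and a union bound finishes the proof. The only result we quote is Hoeffding's inequality. We recover the full statement with a better constant, and we allow the fitting level to depend on the sample.

**Keywords:** Robustness, overfitting, adversarial training, isoperimetry, Lipschitz constant.

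## 1 Introduction

Small input perturbations can change the predictions of a neural network (Szegedy et al., 2014). Adversarial training (Madry et al., 2018) is the standard remedy, but its robust test error tends to rise late in training (Rice et al., 2020). Liu et al. (2024) attribute this to the fitting of hard instances. Their main theorem (Theorem 7, Section 5.2) concerns general nonlinear models. It shows that a model which fits the adversarial training set well has a large Lipschitz constant, with a bound that grows with the label noise and the adversarial budget.

In this paper, we derive that theorem from one observation. On isoperimetric data a Lipschitz model is close to a constant, so its generalization gap is close to the gap of that constant. The gaps of all constants in $[-1,1]$ are controlled by those of $+1$ and $-1$. The label noise is needed only to say that no model has test loss below the noise level.

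**Contributions.** 1) We prove the theorem with one concentration lemma and one union bound, without a noise decomposition, symmetrization or contraction. 2) We obtain the bound for all fitting levels at once. This matters because the level in the theorem is computed from the sample. 3) We improve the leading constant from $2^{-7}$ to $3\cdot 2^{-8}$.

**Notation and terminology.** Inputs are $x\in\mathbb R^m$ and labels are $y\in\{-1,+1\}$. The model class is $\mathcal F=\{f_w:w\in\mathcal W\}$, where $\mathcal W\subset\mathbb R^b$ and each $f_w:\mathbb R^m\to[-1,1]$ is measurable. We write $\mathrm{Lip}(f)\in[0,\infty]$ for the Euclidean Lipschitz constant. The *adversarial budget* is $\mathcal S^{(p)}(\epsilon)=\{\Delta:\|\Delta\|_p\le\epsilon\}$. The *adversarial example* $x_i'$, which depends on $w$, maximizes $(f_w(\cdot)-y_i)^2$ over $x_i+\mathcal S^{(p)}(\epsilon)$. As in Liu et al. (2024), maxima are assumed to be attained, which is automatic for continuous models. Appendix A lists the remaining symbols.

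## 2 Related Work

The closest work is the universal law of robustness of Bubeck and Sellke (2021), which Liu et al. (2024) extend to adversarial training. Both proofs write the label as its conditional mean plus a residual, and show that fitting below the noise level forces the model to correlate with the residuals. Das et al. (2024) recast this as a bias–variance decomposition for Bregman losses. Peter (2026a,b) organizes it into a master theorem covering weaker concentration and dependent data.

A second route goes through generalization bounds. Bubeck and Sellke (2021, Section 4) bound the Rademacher complexity of a Lipschitz class, then apply symmetrization, contraction and McDiarmid's inequality. Wu et al. (2023) obtain laws of robustness without isoperimetry, and More et al. (2026) use Rademacher complexity to relate such laws to robust generalization.

Several of our ingredients come from earlier work. Centering a model at its mean, discretizing the parameters, and reading the law as a generalization bound are ideas of Bubeck and Sellke. The passage from adversarial to clean loss (Lemma 3) is due to Liu et al., and we reprove it. Bounding a moment generating function through moments is standard (Vershynin, 2018, Section 2.5), as is weighting a union bound across scales (Shawe-Taylor et al., 1998). Our change is to apply the centering directly to the loss, which removes the intermediate steps of both routes. We have not seen this proof elsewhere.

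## 3 Smooth Models Overfit Like Constants

Let $(x_i,y_i)_{i=1}^n$ be independent copies of $(x,y)$, and let $\sigma^2=\mathbb E[\mathrm{Var}[y\mid x]]\le 1$. For $f:\mathbb R^m\to[-1,1]$, define the clean test loss, the clean training loss and the generalization gap by
$$
R(f)=\mathbb E(y-f(x))^2,\qquad \widehat R(f)=\frac1n\sum_{i=1}^n(y_i-f(x_i))^2,\qquad G(f)=R(f)-\widehat R(f).
$$
The conditional mean minimizes the squared loss, so $R(f)\ge\sigma^2$. Hence
$$
\sigma^2-\widehat R(f)\le G(f). \tag{1}
$$

For a constant function $a$, the term $a^2$ cancels in $G(a)$, so $G(a)$ is affine in $a$. Therefore
$$
G(a)\le B:=\max\{G(1),G(-1)\}\qquad\text{for all }a\in[-1,1]. \tag{2}
$$

Finally, given $f$, put $a=\mathbb E f(x)$ and $V=(y-a)^2-(y-f(x))^2$. Let $V_i$ be the value of $V$ at $(x_i,y_i)$. Then
$$
G(f)=G(a)+\frac1n\sum_{i=1}^n(V_i-\mathbb EV),\qquad |V|\le 4\,|f(x)-a|. \tag{3}
$$
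The inequality holds because $V=(f(x)-a)(2y-a-f(x))$.

Thus the gap of $f$ is at most $B$, which does not depend on $f$, plus a centered average that isoperimetry makes small. Only this average enters the union bound over models.

## 4 Theoretical Analysis

We work in the setting of Liu et al. (2024). Their theorem draws the sample from one component $\mu_l$ of a mixture. The other components play no role, so we write $\sigma^2$ for their $\sigma_l^2$.

**Assumption 1.** *There is $c>0$ such that, for every $L>0$ and every $L$-Lipschitz $f\in\mathcal F$,*
$$
\mathbb P\big(|f(x)-\mathbb Ef(x)|\ge t\big)\le 2e^{-mt^2/(2cL^2)}\qquad\text{for all }t\ge0 .
$$
*The set $\mathcal W$ has diameter at most $W$, and $\|f_{w_1}-f_{w_2}\|_\infty\le J\|w_1-w_2\|_\infty$ for all $w_1,w_2\in\mathcal W$.*

We use only the $l_\infty$ diameter, so a bound in any $l_q$ norm suffices.

**Definition 2.** *Let $h_{i,w}(\epsilon)$ be the largest $\zeta\ge0$ such that*
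$$
[f_w(x_i)-\zeta,\ f_w(x_i)+\zeta]\subset\{f_w(x_i+\Delta):\Delta\in\mathcal S^{(p)}(\epsilon)\}.
$$
*Let $h(C,\epsilon)$ be the infimum of $h_{i,w}(\epsilon)$ over all $i$ and all $w\in\mathcal W$ with $\frac1n\sum_k(f_w(x_k')-y_k)^2\le C$.*

The following lemma is the only place where the adversary appears.

**Lemma 3.** *If $\frac1n\sum_i(f_w(x_i')-y_i)^2=C$, then $\widehat R(f_w)\le C-h^2(C,\epsilon)$.*

*Proof.* Write $h=h(C,\epsilon)$. Since $0\le h\le h_{i,w}(\epsilon)$, the adversary can produce both outputs $f_w(x_i)\pm h$. One of them lies at distance $|f_w(x_i)-y_i|+h$ from $y_i$. Hence $(f_w(x_i')-y_i)^2\ge(f_w(x_i)-y_i)^2+h^2$. Average over $i$. ∎

We can now state the main result.

**Theorem 4.** *Let Assumption 1 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds for every $w\in\mathcal W$ and every adversarial budget. Put*
$$
C=\frac1n\sum_{i=1}^n(f_w(x_i')-y_i)^2,\qquad \gamma=\sigma^2+h^2(C,\epsilon)-C .
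$$
*If $\gamma\ge0$ and $\delta/2>2e^{-2^{-11}n\gamma^2}$, then $4WJ\gamma^{-1}>3/2$ and*
$$
\mathrm{Lip}(f_w)\ \ge\ \frac{3\gamma}{2^8}\sqrt{\frac{nm}{c\,\big(b\log(4WJ\gamma^{-1})+\log(2/\delta)\big)}}\,. \tag{4}
$$
*In particular,*
$$
\mathrm{Lip}(f_w)\ \ge\ \frac{\gamma}{2^7}\sqrt{\frac{nm}{c\,\big(b\log(4WJ\gamma^{-1})-\log(\delta/2-2e^{-2^{-11}n\gamma^2})\big)}}\,. \tag{5}
$$

The proof is in Appendix B. Inequality (5) is exactly the bound of Liu et al. (2024). The condition on $\delta$ is no extra restriction: it says that the last logarithm in (5) is defined.

The proof divides the parameter space into small cells. If one model fits well below the noise level, so does every model in its cell, including the smoothest ones. These can be chosen before the sample is drawn, so (1)–(3) apply to them.

## 5 Discussion

**What is simpler.** The residual-based proofs of Bubeck and Sellke (2021), Liu et al. (2024) and Peter (2026a) introduce $g(x)=\mathbb E[y\mid x]$ and $z_i=y_i-g(x_i)$. They expand the training loss and control four sums:
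$$
\sum_i z_i^2,\qquad \sum_i z_i\,g(x_i),\qquad \sum_i z_i,\qquad \sum_i z_i\big(f(x_i)-\mathbb Ef\big).
$$
The Rademacher route bounds analogues of the last two, with random signs in place of $z_i$. It then needs symmetrization, contraction and McDiarmid's inequality to return to the loss. Here identity (3) replaces these reductions, and only $B$ and $\sum_iV_i$ remain. The sub-Gaussian estimate for the latter is proved in full in Lemma 5.

**What the full statement requires.** Two short steps in Appendix B cover cases that the original proof leaves open. First, that proof treats $\gamma$ as fixed before sampling, although $C$ and $h$ depend on the sample. We handle this by summing over cell sizes. Second, its count $(4WJ\gamma^{-1})^b$ of grid points can fall below one. We handle small classes with a single reference model. If $\gamma$ is fixed in advance and $4WJ\gamma^{-1}>3/2$, one cell size suffices and the reference model is not needed.

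**Scope.** The proof uses only $|y|\le1$, so the simplification does not rely on binary labels. Taking $\epsilon=0$ gives a law of robustness for regression on one isoperimetric component. For a sample from a mixture of $K$ components, one can condition on the component of each instance and apply Theorem 4 to each subsample with $\delta/K$ in place of $\delta$. We do not treat the separate results of Liu et al. on linear models.

## 6 Conclusion

We have proved the Lipschitz lower bound for adversarial overfitting by comparing each model with a constant. The argument needs no analysis of the label residuals, improves the constant, and holds at whatever training loss the model reaches.

## Appendix A. Notation

| Symbol | Defined in | Meaning |
|---|---|---|
| $m,\ b$ | Section 1 | Input dimension and number of parameters |
| $n,\ \sigma^2$ | Section 3 | Sample size and noise level |
| $R,\ \widehat R,\ G$ | Section 3 | Clean test loss, clean training loss, and their difference |
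| $B$ | Equation (2) | Largest gap of a constant model |
| $c,\ W,\ J$ | Assumption 1 | Isoperimetry constant, diameter, and Lipschitz constant in $w$ |
| $h$ | Definition 2 | Output change available to the adversary |
| $C,\ \gamma$ | Theorem 4 | Adversarial training loss and fitting level |

## Appendix B. Proofs in Theoretical Analysis

### B.1 The Gap of One Model

**Lemma 5.** *Under Assumption 1, let $f\in\mathcal F$ be a fixed $L$-Lipschitz model, with $L>0$. For every $u>0$,*
$$
\mathbb P\Big(G(f)>B+16L\sqrt{\tfrac{cu}{nm}}\Big)\le e^{-u}.
$$

*Proof.* Take $V$ as in (3) and put $v=32cL^2/m$. By (3) and Assumption 1, $\mathbb P(|V|\ge t)\le2e^{-t^2/v}$. Integrating this tail gives $\mathbb EV^{2k}\le2\,k!\,v^k$ for $k\ge1$. Since $(2k)!\ge2(k!)^2$ for $k\ge 1$, every real $\lambda$ satisfies
$$
\mathbb E\cosh(\lambda V)=\sum_{k\ge0}\frac{\lambda^{2k}\,\mathbb EV^{2k}}{(2k)!}\le\sum_{k\ge0}\frac{(\lambda^2v)^k}{k!}=e^{\lambda^2v}.
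$$
Jensen's inequality and then the AM–GM inequality give
$$
\mathbb Ee^{\lambda(V-\mathbb EV)}\le\mathbb Ee^{\lambda V}\cdot\mathbb Ee^{-\lambda V}\le\big(\mathbb E\cosh(\lambda V)\big)^2\le e^{2\lambda^2v}.
$$
By independence and Markov's inequality with $\lambda=t/(4v)$,
$$
\mathbb P\Big(\frac1n\sum_{i=1}^n(V_i-\mathbb EV)>t\Big)\le e^{n(2\lambda^2v-\lambda t)}=e^{-nt^2/(8v)}.
$$
Take $t=\sqrt{8vu/n}=16L\sqrt{cu/(nm)}$ and apply (2) and (3). ∎

### B.2 Proof of Theorem 4

We use the inequality of Hoeffding (1963) in the following form. The average of $n$ i.i.d. variables in $[0,4]$ falls more than $\tau$ below its mean with probability at most $e^{-n\tau^2/8}$.

**The good event.** Put $\tau=\sqrt{8\log(4/\delta)/n}$ and fix any $f_0\in\mathcal F$. Apply Hoeffding's inequality to the losses of the three functions $1$, $-1$ and $f_0$. Except with probability $3\delta/4$,
$$
B\le\tau\qquad\text{and}\qquad G(f_0)\le\tau. \tag{6}
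$$

Enclose $\mathcal W$ in a cube of side $W$. For each $j\ge1$, cut it into $2^{jb}$ subcubes of side $2^{-j}W$. The models with parameters in one subcube form a *cell of level $j$*, and we discard empty cells. For a cell $Q$ of level $j$, put
$$
L_Q=\inf_{f\in Q}\mathrm{Lip}(f),\qquad D_Q=\inf_{f\in Q}\big(\sigma^2-\widehat R(f)\big),\qquad u_j=\log\frac{4\cdot2^{j(b+1)}}{\delta}.
$$
The variable $D_Q$ is measurable because $\widehat R(f_w)$ is continuous in $w$. We claim that, except with probability $e^{-u_j}$,
$$
D_Q\le B+16L_Q\sqrt{\frac{cu_j}{nm}}. \tag{7}
$$
This is trivial if $L_Q=\infty$. Otherwise, for any $L>L_Q$, fix an $L$-Lipschitz $f\in Q$. Then $D_Q\le G(f)$ by (1), so Lemma 5 gives the claim with $L$ in place of $L_Q$. As $L\downarrow L_Q$, the failure events increase to the failure event of (7), which proves the claim.

Summed over all cells, these failure probabilities are at most $\sum_{j\ge1}2^{jb}e^{-u_j}=\delta/4$. So with probability at least $1-\delta$, both (6) and every instance of (7) hold. The rest of the proof is deterministic.

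**The bound.** Let $w$ and $\gamma$ satisfy the hypotheses of the theorem. The condition on $\delta$ gives $\tau<\gamma/16$. Lemma 3 gives $\widehat R(f_w)\le\sigma^2-\gamma$, so $\gamma\le1$ and $\widehat R(f_w)\le1$. If $\|f-f_w\|_\infty\le\theta\gamma$, the triangle inequality in $\mathbb R^n$ gives $\widehat R(f)\le(\widehat R(f_w)^{1/2}+\theta\gamma)^2$, and hence
$$
\sigma^2-\widehat R(f)\ge(1-2\theta-\theta^2)\,\gamma. \tag{8}
$$

Put $s=4WJ/\gamma$. If $s\le3/2$, then $\|f_0-f_w\|_\infty\le WJ\le3\gamma/8$. By (1) and (8), $G(f_0)\ge7\gamma/64>\tau$, contradicting (6). Thus $s>3/2$.

Choose $j\ge1$ with $s\le2^j\le s^2$. For $s\le2$ take $j=1$, and for $s>2$ take a power of two in $[s,2s]$. Since $b\ge1$,
$$
u_j\le2(b+1)\log s+\log(4/\delta)\le4\big(b\log s+\log(2/\delta)\big).
$$
Let $Q$ be a cell of level $j$ containing $f_w$. Every member of $Q$ is within $2^{-j}WJ\le\gamma/4$ of $f_w$, so (8) gives $D_Q\ge7\gamma/16$. Now (6), (7) and $L_Q\le\mathrm{Lip}(f_w)$ yield
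$$
\frac{3\gamma}{8}\ \le\ D_Q-B\ \le\ 32\,\mathrm{Lip}(f_w)\sqrt{\frac{c\,\big(b\log s+\log(2/\delta)\big)}{nm}}\,.
$$
This is (4). Inequality (5) follows because $3\cdot2^{-8}>2^{-7}$ and $\log(2/\delta)\le-\log(\delta/2-2e^{-2^{-11}n\gamma^2})$. ∎
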